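\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\lb}{\underline{\nu}}

\title{The Minimax Regret of Resource Allocation\\ with Unknown Cut-offs Is a Log-Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly pays for a resource and gives it to an arm, observing only
success or failure. Success is certain above an unknown cut-off, and below it the
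response may be non-linear and adversarial. \citet{DC} proved $O(\log n)$ regret
for a fixed cut-off and asked about contexts, drift, and several non-linear arms.
We let the sequence of cut-offs range over an arbitrary closed, convex, centrally
symmetric set $F\subseteq[0,1/2]^n$, and prove that the minimax regret equals
$\log\vol(F+[0,1]^n)$ up to universal constant factors. The upper bound needs no
symmetry, is attained by a deterministic algorithm, and holds for every sequence
of outcomes. It gives the tight rates $\log n+\sqrt{nP}$ for total drift $P$,
$d\log(en/d)$ for linear contexts, and $n^{d/(d+s)}$ for $s$-smooth dependence on
the context. The bound extends to $K$ arms with arbitrary Lipschitz responses that
share a time-varying budget, whenever the budget covers their cut-offs.
\end{abstract}

\section{Introduction}

Consider a recurring job that is sure to complete when it receives enough of some
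resource, and may fail when it receives less. A failure proves that the allocation
was too small. A success proves nothing, since the job may have been lucky. The
learner wants to avoid both failures and waste, although the amount that the job
needs is unknown and changes from one round to the next.

Formally, in round $t=1,\dots,n$ the learner chooses an amount $M_t\ge0$ and sees
an outcome $X_t\in\{0,1\}$, which equals $1$ whenever $M_t$ is at least the cut-off
$\nu_t$. All that she knows about the vector $\nu=(\nu_1,\dots,\nu_n)$ is that it
belongs to a set $F$. In the single-arm problem she pays for the resource. In the
multi-arm problem several such jobs share a budget.

\citet{LCS} introduced the multi-arm problem with fixed cut-offs and the
\emph{linear response} $\Pr[X_t=1]=\min\{1,M_t/\nu_t\}$, and obtained regret
$O(\log^2n)$. \citet{DC} reduced this to the optimal $O(\log n)$ by treating
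failures as certificates. They also introduced the single-arm problem, and noted in
their Remark~1 that its analysis survives a general, adversarial response. Their
algorithms keep a lower bound on each fixed cut-off, which becomes invalid once the
cut-off moves. They listed contexts, drifting parameters, drifting budgets and
non-linear arms among the directions left open.

We show that in the general response model of \citet{DC} these questions are
governed by one geometric quantity, the volume $W(F)$ of the Minkowski sum of $F$
and the unit cube. For every closed, convex and centrally symmetric
$F\subseteq[0,1/2]^n$, the minimax regret $R^*(F)$ of the single-arm problem
satisfies
\begin{equation}\label{eq:main}
\tfrac1{32}\log W(F)\;\le\;R^*(F)\;\le\;8\log W(F).
\end{equation}
This holds at every horizon and covers every model defined by a norm or seminorm
constraint on the cut-offs. For a fixed cut-off $W(F)=1+n/2$, which explains the
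logarithmic regret. The upper bound involves no probability at all. It also yields
a bound for several arms under a hard budget, in the regime that \citet{LCS} call
resource-laden.

Other work on this problem has varied the model. \citet{LCS2} treat several
resource types with a linear response, \citet{FMP} treat concave returns with
gradient feedback, and \citet{Verma}, \citet{Bachoc} and \citet{Montanari} study
forms of censored feedback. We know of no characterization like \eqref{eq:main} in
this line of work. Our methods have two main precedents. In contextual search,
\citet{PS} and \citet{LPS} use intrinsic volumes and parallel bodies of the
parameter set as potentials, and \citet{PPS} use log-concave densities. The feedback
in those works is exact, randomly flipped, or corrupted within a budget, whereas here
every success may be misleading. For pricing with exact feedback, the exponents
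that we obtain for drift and for Lipschitz classes appear in \citet{PSTW} and
\citet{MPS}. In universal coding, \citet{Mourtada} used the formula of
\citet{Shtarkov} to identify the minimax log-loss regret of a convex Gaussian model
with the logarithm of a sum of intrinsic volumes. Our $W(F)$ is the sum of the
$\ell_1$-intrinsic volumes of \citet{Leinster}, so \eqref{eq:main} is a counterpart
of Mourtada's identity for a decision problem with one bit of feedback.

\section{Single Arm Problem}\label{sec:single}

Throughout, $F\subseteq[0,\infty)^n$ is a nonempty compact set that is known to the
learner, and logarithms are natural. An \emph{environment} consists of a vector
$\nu\in F$ and a possibly randomized, history-dependent rule for generating the
outcomes, subject to two conditions:
\begin{itemize}
\item[(C1)] if $M_t\ge\nu_t$ then $X_t=1$;
\item[(C2)] $\Pr[X_t=0\mid M_1,\dots,M_t,X_1,\dots,X_{t-1}]\ge\nu_t-M_t$.
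\end{itemize}
These are the conditions of \citet[Remark~1]{DC}, with a cut-off that depends on
$t$. The linear response satisfies them when $\nu_t\le1$. The reward in round $t$ is
$X_t-M_t$. By (C1) and (C2) its expectation is largest at $M_t=\nu_t$, and the
regret is
\[
R^{(n)}=\sum_{t=1}^n\bigl(1-X_t+M_t-\nu_t\bigr).
\]
Let $R^*(F)$ be the infimum, over randomized algorithms, of the supremum of
$\E R^{(n)}$ over environments.

Define $W(F)=\vol(F+[0,1]^n)$. For $S\subseteq\{1,\dots,n\}$ let $F_S$ be the
projection of $F$ to the coordinates in $S$, and let $\vol(F_S)$ be its
$|S|$-dimensional volume, with $\vol(F_\emptyset)=1$. Adding a segment of length $s$
to a compact convex set increases its volume by $s$ times the volume of its
projection along the segment. By induction, for convex $F$ we get the Steiner
formula \citep[cf.][]{Leinster}
\begin{equation}\label{eq:steiner}
\vol\Bigl(F+\prod_{t=1}^n[0,s_t]\Bigr)=\sum_S\vol(F_S)\prod_{t\notin S}s_t,
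\qquad\text{and so}\qquad W(F)=\sum_S\vol(F_S).
\end{equation}
Write $\one$ for the all-ones vector and $\bar F=\frac12\one-F$ for the reflection
of $F$.

\begin{theorem}\label{thm:main}
Let $F$ be convex.
\begin{itemize}
\item[(a)] For every $\nu\in F$ and every sequence of outcomes that satisfies (C1),
the deterministic algorithm of Fig.~\ref{fig:alg}, run with $\lambda_t=1$, has
\[
R^{(n)}\le8\log W(F).
\]
\item[(b)] If $F\subseteq[0,1/2]^n$, then
$R^*(F)+R^*(\bar F)\ge\frac1{16}\log W(F)$. If in addition $F$ has a center of
symmetry, then
\[
R^*(F)\ge\tfrac1{32}\log W(F).
\]
\end{itemize}
\end{theorem}

The proof is outlined in Sec.~\ref{sec:outline} and completed in
App.~\ref{app:upper} and App.~\ref{app:lower}. Some bound on the cut-offs is needed
in part (b), because the allocation $0$ is nearly optimal when they are close to
$1$. The theorem reduces regret analysis to a volume computation. The following
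consequences are derived in App.~\ref{app:examples}.

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{itemize}
\item[(a)] \textup{(Drift.)} For $0\le P\le n$ let
$F_P=\{f\in[0,1/2]^n:\sum_{t<n}|f_{t+1}-f_t|\le P\}$. Then
$R^*(F_P)=\Theta(\log(1+n)+\sqrt{nP})$, and the algorithm has regret at most
$8\log(1+n/2)+23\sqrt{nP}$.
\item[(b)] \textup{(Linear contexts.)} If a convex $F\subseteq[0,1/2]^n$ has affine
dimension $d\ge1$, then $R^*(F)\le8d\log(en/d)$. For all $d\le n$ some such $F$
attains this order.
\item[(c)] \textup{(Smooth contexts.)} Fix $d$ and $s>0$, and let
$x_1,\dots,x_n\in[0,1]^d$. Let $F$ consist of the vectors $(\frac14+g(x_t))_{t\le n}$,
where $g$ has H\"older norm of order $s$ at most $\frac14$. Then
$R^*(F)=O(n^{d/(d+s)})$, and this order is attained on a regular grid.
\end{itemize}
The lower bounds $\Omega(\sqrt{nP})$, for $nP\ge1$, and $\Omega(n^{d/(d+s)})$ hold
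even if the response is known to be linear.
\end{corollary}

In parts (b) and (c), knowing $F$ means knowing the contexts. Their order need not
be known, as the algorithm depends on the future only through the set of unused
coordinates. For linear models no advance knowledge of the contexts is needed.

\begin{theorem}\label{thm:linear}
Let $\nu_t=\langle\theta,x_t\rangle\ge0$, where $\theta$ and $x_t$ lie in the unit
ball of $\R^d$, and an adaptive adversary reveals $x_t$ at the start of round $t$.
There is a deterministic algorithm with $R^{(n)}\le8d\log(2n)+2$ for every sequence
of outcomes that satisfies (C1).
\end{theorem}

\begin{remark}\label{rem:hyp}
The hypotheses of Thm.~\ref{thm:main} matter. Without convexity the regret can be
$\Omega(\sqrt n)$ while $\log W(F)=O(\log n)$. Without symmetry it can be $O(1)$
while $\log W(F)=\Omega(\sqrt n)$. The latter can also happen for a symmetric
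convex set if the response is promised to be linear. Examples are given in
App.~\ref{app:remark}.
\end{remark}

\section{Multi-Arm Problem}\label{sec:multi}

There are now $K$ arms. The cut-offs $(\nu_{k,t})_{t\le n}$ of arm $k$ form a vector
in a known compact convex set $F_k\subseteq[0,\infty)^n$. A budget $b_t$ is revealed
at the start of round $t$. The learner chooses amounts $M_{k,t}\ge0$ and sees every
outcome $X_{k,t}$. Each arm satisfies (C1), and we do not assume (C2). The budgets
are arbitrary except that
\begin{equation}\label{eq:laden}
\sum_{k=1}^K\nu_{k,t}\le b_t\qquad\text{for all }t,
\end{equation}
where equality is allowed. The best allocation never fails, so the regret is the
number of failures.

Call the responses \emph{$L$-Lipschitz} if, given the past and all of the learner's
choices in round $t$, arm $k$ fails with probability $q_{k,t}(M_{k,t})$, where
$q_{k,t}$ is an $L$-Lipschitz function that vanishes on $[\nu_{k,t},\infty)$. These
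functions are unknown and may depend on the earlier rounds. They need not be
monotone or convex. The linear response is the special case
$q_{k,t}(M)=(1-M/\nu_{k,t})_+$, with $L=1/\min_{k,t}\nu_{k,t}$.

\paragraph{Our Contribution:} The single-arm bounds add up, and the shared budget
costs only a constant factor.

\begin{theorem}\label{thm:multi}
Assume \eqref{eq:laden}.
\begin{itemize}
\item[(a)] If the budget may be exceeded at unit cost, there is a deterministic
algorithm that, for every sequence of outcomes satisfying (C1), has
\[
\sum_{t,k}(1-X_{k,t})+\sum_t\Bigl(\sum_kM_{k,t}-b_t\Bigr)_+\le8\sum_k\log W(F_k).
\]
\item[(b)] If the responses are $L$-Lipschitz for a known $L$, there is a randomized
algorithm that never exceeds the budget and has
\[
\E\sum_{t,k}(1-X_{k,t})\le24\sum_k\log W(LF_k).
\]
\end{itemize}
\end{theorem}

The proof appears in App.~\ref{app:multi}. For fixed cut-offs in $[0,1]$, part (b)
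gives $24K\log(1+Ln)$ for non-linear arms and arbitrarily varying budgets. For
$F_k=F_P$ it gives $O(K\log(1+Ln)+K\sqrt{LnP})$. When $L=4$, $K$ is even and
$nP\ge1$, Prop.~\ref{prop:cube} shows that the second term is necessary already for
linear responses. Some regularity is needed in part (b): with step responses and a
hard budget, two arms force linear regret \citep[Thm.~5]{Bachoc}.

\section{Algorithm}\label{sec:alg}

The starting point is an identity behind the single-arm rule of \citet{DC}. That
rule allocates $M_t=\lb_{t-1}+c/t$, where $\lb_{t-1}$ is the largest amount that has
failed so far and $\lb_0=0$. They analyze it in expectation for $c>1$. For $c=1$ we
have $\lb_t=\lb_{t-1}+(1-X_t)/t$, and hence
$t\lb_t-(t-1)\lb_{t-1}=M_t+1-X_t-1/t$. Summing over $t$, for a fixed cut-off $\nu$,
\[
R^{(n)}=\sum_{t=1}^n\frac1t-n(\nu-\lb_n)\le1+\log n
\]
on every sequence of outcomes. A failure raises the lower bound by $1/t$, which
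shows that each of the first $t$ allocations saved an additional $1/t$. These
savings pay for the failure exactly.

The amount $\lb_{t-1}+1/t$ is the mean of the density proportional to $e^{-tz}$ on
$(\lb_{t-1},\infty)$. This suggests exponential weights \citep{Vovk}: discard the
vectors $f\in F$ that a failure has refuted, and weight each remaining one by the
exponential of the regret against it. If the weights are log-concave, a failure at
the mean discards a constant fraction of them, as in the theorem of
\citet{Grunbaum}. The difficulty is to choose a prior for a general $F$. The uniform
measure pays for the dimension of $F$, which may be $n$. A prior on a finite net has
the right size but is not log-concave.

We therefore put no prior on $F$. Instead we measure the set of possible
\emph{futures}, namely the vectors $(y_{t+1},\dots,y_n)$ that lie within a unit cube
of the remaining cut-offs. The resulting measure is log-concave and its initial mass
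is $W(F)$. A future confines the current cut-off to an interval $[A,B]$. If these
intervals are short, the argument about the mean still works. If they are long,
dropping coordinate $t$ from the futures reduces the mass by a large factor, and this
pays for a safety margin.

For use in the multi-arm problem, we let the resource have a price
$\lambda_t\in[0,1]$ in round $t$. Put $\eta=1/8$ and
\[
V_t=\{f\in F:\ f_s>M_s\text{ for all }s\le t\text{ with }X_s=0\},\qquad
r_t(f)=\sum_{s\le t}\bigl(1-X_s+\lambda_s(M_s-f_s)\bigr).
\]
The set $V_t$ is convex, it contains $\nu$ by (C1), and $r_t$ is affine. For
$y=(y_{t+1},\dots,y_n)$ write $f\sim y$ if $f_s-y_s\in[0,1]$ for all $s>t$. For such
a $y$ and $u\in\R$ let
\[
S_t(y,u)=\{f\in V_{t-1}:\ f\sim y,\ u<\eta\,r_{t-1}(f)\},\qquad
\Omega_t=\{(y,u):S_t(y,u)\ne\emptyset\}.
\]
The integral $G_t=\int_{\Omega_t}e^u\,dy\,du$ is finite because $F$ is bounded, and
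positive because $\nu\in V_{t-1}$. Finally, for a bounded random variable $A$ and
$\rho>0$ define the soft minimum
\[
m_\rho(A)=-\rho^{-1}\log\E e^{-\rho A},\qquad m_0(A)=\E A.
\]
It is continuous in $\rho\ge0$. The algorithm appears in Fig.~\ref{fig:alg}. Its
allocations are nonnegative since $A_t\ge0$. It is defined through exact integrals,
and we do not analyze its running time.

\begin{figure}[t]
\hrule\medskip
For $t=1,\dots,n$:
\begin{enumerate}
\item Regard $(y,u)$ as a random point with density $e^u/G_t$ on $\Omega_t$.
\item Let $A_t=\inf\{f_t:f\in S_t(y,u)\}$ and $B_t=\sup\{f_t:f\in S_t(y,u)\}$, and
set $\Delta_t=\E[B_t-A_t]$.
\item Given the price $\lambda_t$, allocate
$M_t=m_{\eta\lambda_t}(A_t)+\eta^{-1}\log(1+\Delta_t)$.
\item Observe $X_t$, and update $V_t$ and $r_t$.
\end{enumerate}
\hrule
\caption{The single-arm algorithm. Only expectations over $(y,u)$ are used, so it is
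deterministic.}
\label{fig:alg}
\end{figure}

\section{Proof Outline of Theorem~\ref{thm:main}}\label{sec:outline}

We use the theorem of \citet{Prekopa} that marginals of log-concave functions are
log-concave. In particular, a log-concave density on $\R$ has log-concave
distribution and survival functions.

The upper bound rests on a statement about a single round. Its two inequalities
handle a success and a failure, respectively.

\begin{lemma}\label{lem:round}
Let $A\le B$ be bounded random variables such that $z\mapsto\Pr[A\le z]$ is
log-concave. Let $\Delta=\E[B-A]$, $0\le\rho\le\eta$ and
$M=m_\rho(A)+\eta^{-1}\log(1+\Delta)$. Then
\[
\E e^{\rho(M-A)}\le1+\Delta,\qquad
e^\eta\,\E\bigl[\ind{B>M}\min\{1,e^{\rho(M-A)}\}\bigr]\le1+\Delta.
\]
\end{lemma}

We apply it to the potential
\[
\Phi_t=\int_{\R^{n-t}}\sup\bigl\{e^{\eta r_t(f)}:\ f\in V_t,\ f\sim y\bigr\}\,dy,
\]
where an empty supremum is $0$, and for $t=n$ there is no integral.

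\begin{lemma}\label{lem:potential}
For every price $\lambda_t\in[0,1]$ and either outcome $X_t$, we have
$\Phi_t\le\Phi_{t-1}$.
\end{lemma}

Now $\Phi_0=\vol(F-[0,1]^n)=W(F)$, and $\Phi_n\ge e^{\eta r_n(\nu)}$. Hence, for
arbitrary and adaptively chosen prices,
\begin{equation}\label{eq:priced}
\sum_{t=1}^n\bigl(1-X_t+\lambda_t(M_t-\nu_t)\bigr)\le8\log W(F).
\end{equation}
Taking $\lambda_t=1$ gives part (a).

For the lower bound we give the arm a hidden demand $Y_t\le\nu_t$, and let it fail
exactly when $M_t<Y_t$. The vector $Y$ is drawn from the normalized maximum
likelihood distribution \citep{Shtarkov} for exponential noise below the cut-offs.
With $\kappa(z)=4e^{-4z}\ind{z\ge0}$, its normalizing constant is
\[
Z(F)=\int_{\R^n}\sup_{f\in F}\prod_{t=1}^n\kappa(f_t-y_t)\,dy.
\]
The chain rule expresses $\log Z(F)$ through the conditional entropies of the
demands. These have log-concave densities, and the next lemma bounds their entropy
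by the loss of any allocation. Here $h$ is differential entropy.

\begin{lemma}\label{lem:entropy}
If $U$ has a log-concave density on $\R$, then
$h(U)+\E U\le4\Pr[U>0]+2\,\E U_+$.
\end{lemma}

\begin{lemma}\label{lem:Z}
If $F\subseteq[0,1/2]^n$ is convex, then $R^*(F)\ge\frac1{16}\log Z(F)$.
\end{lemma}

Exponential noise has one sharp edge, whereas the cube has two in each coordinate.
Combining $F$ with its reflection supplies both.

\begin{lemma}\label{lem:product}
If $F$ is convex, then $Z(F)\,Z(-F)\ge W(F)$.
\end{lemma}

The functional $Z$ is invariant under translations. Thus $Z(\bar F)=Z(-F)$, and
$Z(-F)=Z(F)$ if $F$ has a center of symmetry. Both statements of part (b) follow from
Lem.~\ref{lem:Z} and Lem.~\ref{lem:product}.

\section{Summary}

For every symmetric convex model of the cut-offs in $[0,1/2]^n$, we determined the
minimax regret of the single-arm problem up to a universal constant. The upper bound
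holds for individual sequences, and it covers contexts, drift, non-linear responses
and shared time-varying budgets by one argument.

Several questions remain. Our multi-arm result assumes \eqref{eq:laden}. Without this
assumption the problem contains a multi-armed bandit \citep{LCS}, and we do not
extend the gap-dependent bound of \citet{DC} for that regime. For convex sets without
symmetry we do not know whether $\log Z(F)$ is the right order. Efficient
implementations, adaptation to an unknown $F$, and general convex classes with
contexts that are not known in advance are also open.

\appendix

\section{Proofs of the Single Arm Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:round}}

Write $m=m_\rho(A)$, so that $\E e^{\rho(m-A)}=1$. Since $\rho\le\eta$,
\begin{equation}\label{eq:margin}
e^{\rho(M-m)}=(1+\Delta)^{\rho/\eta}\le1+\Delta,
\end{equation}
and the first inequality follows. For the second we need a weighted form of
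Gr\"unbaum's inequality:
\begin{equation}\label{eq:grunbaum}
\E\bigl[e^{\rho(m-A)}\ind{A>m}\bigr]\le\tfrac34 .
\end{equation}
Let $p=\Pr[A\le m]$. The left side of \eqref{eq:grunbaum} is at most $1-p$, so we may
assume that $p<1/4$. Then $A$ is not almost surely constant, and $m$ exceeds its
essential infimum. The logarithm of the distribution function is therefore finite
near $m$ and has a supporting line there:
\[
\Pr[A\le z]\le p\,e^{\beta(z-m)}\qquad\text{for all }z.
\]
Here $\beta>0$, because the left side tends to $1$ as $z\to\infty$.

Suppose that $\rho=0$. Then $\beta(m-A)$ is stochastically dominated by $\log p$ plus
a standard exponential variable. Taking expectations gives $0\le\log p+1$, which
contradicts $p<1/4$.

Suppose that $\rho>0$. Put $\xi=\rho(m-A)$, $c=\beta/\rho$ and $T(x)=\Pr[\xi\ge x]$.
Then $T(0)=p$ and $T(x)\le\min\{1,pe^{-cx}\}$. If $c\ge2$, then
\[
1=\E e^\xi=\int_\R e^xT(x)\,dx\le\int_\R e^x\min\{1,pe^{-cx}\}\,dx
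=\frac{c}{c-1}\,p^{1/c}.
\]
This gives $p\ge(1-1/c)^c\ge1/4$, again a contradiction. Hence $c<2$, so
$T(x)\le\min\{1,pe^{-2x}\}$ for $x<0$, and
\[
\E\bigl[e^\xi\ind{\xi<0}\bigr]=\int_{-\infty}^0e^x\bigl(T(x)-p\bigr)\,dx
\le\sqrt p+(\sqrt p-p)-p\le\tfrac12 .
\]
This proves \eqref{eq:grunbaum}.

We now split the expectation in the lemma according to whether $A>m$. By
\eqref{eq:margin} and \eqref{eq:grunbaum}, the event $A>m$ contributes at most
$\frac34(1+\Delta)$. The event $A\le m$ contributes at most
$\Pr[B-A>\eta^{-1}\log(1+\Delta)]$. This probability is $0$ if $\Delta=0$. Otherwise,
by Markov's inequality, it is at most $\eta\Delta/\log(1+\Delta)\le\eta(1+\Delta)$.
Since $\frac34+\eta=1-\eta$ and $e^\eta(1-\eta)\le1$, the second inequality follows.
\qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Write $A,B,\Delta,M$ for $A_t,B_t,\Delta_t,M_t$, and let $\rho=\eta\lambda_t$. The
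set $\{(f,y,u):f\in S_t(y,u)\}$ is convex. Hence $\Omega_t$ is convex, $A$ is a convex
function on it, and $B$ is a concave one. The function
$e^u\,\ind{(y,u)\in\Omega_t,\ A(y,u)\le z}$ is then log-concave in $(y,u,z)$. By
Pr\'ekopa's theorem $z\mapsto\Pr[A\le z]$ is log-concave, so Lem.~\ref{lem:round}
applies.

We first compute $\Phi_{t-1}$. As $e^v=\int_{-\infty}^ve^u\,du$, it is the integral
of $e^u$ over the triples $(y_t,y,u)$ for which some $f\in S_t(y,u)$ has
$f_t-y_t\in[0,1]$. Fix $(y,u)\in\Omega_t$. Since $S_t(y,u)$ is convex, the admissible
values of $y_t$ form an interval of length $1+B-A$. Therefore
\begin{equation}\label{eq:before}
\Phi_{t-1}=G_t\,(1+\Delta).
\end{equation}

Next we bound $\Phi_t$. Define a function $\varphi$ on $\R$ and a function
$\varphi^*$ on $\Omega_t$ by
\[
\begin{array}{lll}
\varphi(z)=e^{\rho(M-z)},&\quad\varphi^*=e^{\rho(M-A)},&\quad\text{if }X_t=1,\\[3pt]
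\varphi(z)=e^{\eta+\rho(M-z)}\ind{z>M},&\quad
\varphi^*=e^\eta\,\ind{B>M}\min\{1,e^{\rho(M-A)}\},&\quad\text{if }X_t=0.
\end{array}
\]
In both cases $\varphi(f_t)\le\varphi^*(y,u)$ for all $f\in S_t(y,u)$. The integrand
of $\Phi_t$ at $y$ is the supremum of $e^{\eta r_{t-1}(f)}\varphi(f_t)$ over
$f\in V_{t-1}$ with $f\sim y$. Each such $f$ lies in $S_t(y,u)$ for all
$u<\eta r_{t-1}(f)$, so
\[
e^{\eta r_{t-1}(f)}\varphi(f_t)=\int_{-\infty}^{\eta r_{t-1}(f)}e^u\varphi(f_t)\,du
\le\int_{\{u:\,(y,u)\in\Omega_t\}}e^u\varphi^*(y,u)\,du .
\]
The right side does not depend on $f$. Taking the supremum over $f$ and integrating
over $y$ gives $\Phi_t\le G_t\,\E\varphi^*$. By Lem.~\ref{lem:round},
$\E\varphi^*\le1+\Delta$, and \eqref{eq:before} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

For $\vartheta\in\R^d$ let $f_t(\vartheta)=\langle\vartheta,x_t\rangle+1/n$. Let $w_0$
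be the indicator of the ball of radius $2$. In round $t$ put
$w_t'=w_{t-1}\ind{f_t\ge0}$, and let $A=f_t(\vartheta)$, where $\vartheta$ has density
proportional to $w_t'$. Allocate $M_t=m_\eta(A)\ge0$, and set
\[
w_t(\vartheta)=w_t'(\vartheta)\,e^{\eta(1-X_t+M_t-f_t(\vartheta))}\,
\ind{X_t=1\text{ or }f_t(\vartheta)>M_t}.
\]
Every $\vartheta$ within distance $1/n$ of $\theta$ has
$\nu_t\le f_t(\vartheta)\le\nu_t+2/n$ for all $t$. By (C1) its weight never vanishes,
so the densities are well defined, and $w_n(\vartheta)\ge e^{\eta(R^{(n)}-2)}$. All
the weight functions are log-concave, so $A$ has a log-concave distribution function.
Lem.~\ref{lem:round} with $B=A$ gives $\int w_t\le\int w_t'\le\int w_{t-1}$. Comparing
the balls of radii $1/n$ and $2$, we obtain $e^{\eta(R^{(n)}-2)}\le(2n)^d$. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:entropy}}

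We use Gibbs' inequality: $h(U)\le-\E\log q(U)$ whenever $q\ge0$ and $\int q\le1$.
Let $p=\Pr[U>0]$. If $p=0$, the choice $q(u)=e^u\ind{u\le0}$ gives $h(U)+\E U\le0$.

Assume that $p>0$, and put $\ell=\E U_+/p$ and $s=\min\{1,\ell\}$. The survival
function of $U$ is log-concave and positive near $0$, so there is $\beta\ge0$ with
$\Pr[U>u]\le pe^{-\beta u}$ for all $u$. Integrating over $u>0$ gives
$\beta\ell\le1$. Hence $\Pr[U>-s]\le ep$, that is, $\Pr[-s<U\le0]\le(e-1)p$. Take
\[
q(u)=\begin{cases}
e^u&u\le-s,\\
\frac12e^u&-s<u\le0,\\
\frac14e^{-u/s}&u>0.
\end{cases}
\]
Its integral is $1-\frac12(1-e^{-s})+\frac s4$, which is at most $1$ because
$1-e^{-s}\ge s/2$ on $[0,1]$. Thus
\[
h(U)+\E U\le\E[U-\log q(U)]\le(e-1)p\log2+p\log4+\Bigl(1+\frac1s\Bigr)\E U_+ .
\]
Finally $\E U_+/s=\max\{\E U_+,p\}\le\E U_++p$, and $(e-1)\log2+\log4+1<4$. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

\paragraph{The environment.} For $y\in\R^n$ let
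\[
C(y)=\min\Bigl\{\sum_tf_t:\ f\in F,\ f\ge y\text{ coordinatewise}\Bigr\},
\]
with $C(y)=\infty$ if there is no such $f$. This is a convex function. Where it is
finite, let $\nu(y)$ be the minimizer of least Euclidean norm, which is unique and
depends measurably on $y$. By the definition of $Z=Z(F)$,
\begin{equation}\label{eq:nml}
\pi(y)=Z^{-1}4^n\exp\Bigl(4\sum_ty_t-4C(y)\Bigr)
\end{equation}
is a probability density, and it is log-concave. Here $1\le Z<\infty$, as $F$ is
nonempty, $C\ge0$, and $C(y)<\infty$ implies $y\le\frac12\one$. Draw $Y$ from $\pi$,
independently of the learner's random seed. Set $\nu=\nu(Y)$ and
$X_t=\ind{M_t\ge Y_t}$. Condition (C1) holds since $Y\le\nu$.

\paragraph{Condition (C2).} Write $Y_{<t}=(Y_1,\dots,Y_{t-1})$. We claim that
\begin{equation}\label{eq:tail}
\Pr[\nu_t-Y_t\ge\delta\mid\nu,Y_{<t}]\le e^{-4\delta}\qquad\text{for all }\delta\ge0.
\end{equation}
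Fix $\delta$. Let $H\subseteq\R^n$ be an event determined by $(\nu(y),y_{<t})$, and
let $D=\{y\in H:\nu_t(y)-y_t\ge\delta\}$. For $y\in D$ let $y'$ be obtained by adding
$\delta$ to $y_t$. The set of feasible $f$ for $y'$ is contained in that for $y$, and
it still contains $\nu(y)$. Hence $C(y')=C(y)$ and $\nu(y')=\nu(y)$. It follows that
$y'\in H$ and $\pi(y')=e^{4\delta}\pi(y)$. Translations preserve volume, so
$e^{4\delta}\Pr[Y\in D]\le\Pr[Y\in H]$. This proves \eqref{eq:tail} almost surely for
all rational $\delta$, and then for all $\delta$ by monotonicity.

The allocation $M_t$ is a function of $Y_{<t}$ and the seed. We apply \eqref{eq:tail}
with $\delta=\nu_t-M_t$ when this is positive. As $1-e^{-4\delta}\ge\frac32\delta$ on
$[0,\frac12]$, we get
\begin{equation}\label{eq:strict}
\Pr[X_t=0\mid\nu,Y_{<t},\text{seed}]\ge\tfrac32(\nu_t-M_t)_+ .
\end{equation}
So for almost every value of $\nu$, the conditional law of $Y$ given $\nu$ defines an
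environment that satisfies (C1) and (C2). It remains to bound from below the average
regret $R=\E R^{(n)}$ over these environments. We may assume that every $\E M_t$ is
finite. Let $N=\E\sum_t(1-X_t)$. By \eqref{eq:strict},
\begin{equation}\label{eq:N}
R=N+\sum_t\E[M_t-\nu_t]\ge N-\tfrac23N=\tfrac13N .
\end{equation}

\paragraph{The regret.} Take logarithms in \eqref{eq:nml}, average, and use
$C(Y)=\sum_t\nu_t$ and the chain rule for entropy. This gives
\[
\log Z=\sum_t\Bigl(h(Y_t\mid Y_{<t})+\log4+4\,\E[Y_t-M_t]\Bigr)+4\sum_t\E[M_t-\nu_t].
\]
Condition on $Y_{<t}$ and the seed, which fixes $M_t$, and put $U=4(Y_t-M_t)$. By
Pr\'ekopa's theorem $U$ has a log-concave conditional density. The $t$-th term of
the first sum is the average of $h(U)+\E U$ over the conditioning. The event $U>0$ is
a failure in round $t$, and $U\le2$ because $Y_t\le\frac12$ and $M_t\ge0$. By
Lem.~\ref{lem:entropy} the $t$-th term is at most $8\Pr[X_t=0]$. Together with
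\eqref{eq:N},
\[
\log Z\le8N+4(R-N)=4N+4R\le16R ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

A change of sign gives $Z(-F)=\int\sup_{f\in F}\prod_t\kappa(y_t'-f_t)\,dy'$. A
product of suprema is at least the supremum of the products, so
\[
Z(F)Z(-F)\ge\iint\sup_{f\in F}\prod_t\kappa(f_t-y_t)\,\kappa(y'_t-f_t)\,dy\,dy'.
\]
Put $s=y'-y$. The integrand is $\prod_t16e^{-4s_t}$ if some $f\in F$ has
$y\le f\le y+s$, and is $0$ otherwise. For fixed $s\ge0$, the set of such $y$ is a
translate of $F+\prod_t[0,s_t]$. We apply \eqref{eq:steiner} and use
$\int_0^\infty16e^{-4z}dz=4$ and $\int_0^\infty16ze^{-4z}dz=1$. The double integral
equals $\sum_S4^{|S|}\vol(F_S)$, which is at least $W(F)$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Run one copy of the algorithm for each arm, all with a common price. In round $t$ let
$Q_k(\lambda)$ be the amount that copy $k$ would allocate at price $\lambda$. It is
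continuous in $\lambda$. If $\sum_kQ_k(0)\le b_t$, set $\lambda_t=0$. If not, and
$\sum_kQ_k(1)\ge b_t$, set $\lambda_t=1$. In the remaining case choose $\lambda_t$
with $\sum_kQ_k(\lambda_t)=b_t$. Call $Q_{k,t}=Q_k(\lambda_t)$ the request of arm $k$,
and let $D_t=(\sum_kQ_{k,t}-b_t)_+$ be the excess. In all three cases
\eqref{eq:laden} gives
\[
D_t\le\lambda_t\sum_k(Q_{k,t}-\nu_{k,t}).
\]
Suppose that we report to copy $k$ an outcome $\tilde X_{k,t}$, which is $0$ only if
$Q_{k,t}<\nu_{k,t}$. Then \eqref{eq:priced} holds for each copy, and summing over the
copies gives
\begin{equation}\label{eq:sum}
\sum_{t,k}(1-\tilde X_{k,t})+\sum_tD_t\le8\sum_k\log W(F_k).
\end{equation}
Part (a) follows by granting the requests and reporting the true outcomes.

For part (b), multiply all amounts by $L$. This replaces $F_k$ by $LF_k$ and makes the
responses $1$-Lipschitz. We show how to play round $t$ within the budget so that,
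given the past,
\begin{equation}\label{eq:charge}
\E\sum_k(1-X_{k,t})\le3\,\E\sum_k(1-\tilde X_{k,t})+D_t .
\end{equation}
Summing \eqref{eq:charge} over $t$ and applying \eqref{eq:sum} proves the theorem.

If $D_t\ge b_t$, allocate nothing and report only successes. The expected number of
failures is $\sum_kq_{k,t}(0)\le\sum_k\nu_{k,t}\le b_t\le D_t$.

Otherwise let $Q_k'=\min\{Q_{k,t},b_t\}$, so that $\sum_kQ'_k<2b_t$. Put each arm in
its own group, and merge two groups as long as the amounts $Q'_k$ in their union sum
to at most $b_t$. At the end any two groups together exceed $b_t$, so at most three
groups remain. Add empty groups to make exactly three, and choose one uniformly at
random. Give each arm of the chosen group its amount $Q'_k$. Give every other arm an
amount in $[0,Q'_k]$ so that the total allocation is $\min\{b_t,\sum_kQ'_k\}$. Report
the true outcomes for the chosen group and successes for the other arms.

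A reported failure implies $Q'_k<\nu_{k,t}\le b_t$, and hence
$Q_{k,t}=Q'_k<\nu_{k,t}$, as required. The expected number of reported failures is
$\frac13\sum_kq_{k,t}(Q'_k)$. The allocations fall short of the amounts $Q'_k$ by at
most $D_t$ in total. By the Lipschitz property, the expected number of true failures
is at most $\sum_kq_{k,t}(Q'_k)+D_t$. This is \eqref{eq:charge}. \qed

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

We begin with a standard hypercube argument for the linear response. An
\emph{$(m,\gamma)$-cube} is a family
$f^\omega=\frac14\one+\sum_{j\le m}\omega_jg^j\in[\frac14,\frac12]^n$, indexed by
$\omega\in\{0,1\}^m$, where the vectors $g^j$ have disjoint supports and
$\|g^j\|_1=\gamma\le1/16$.

\begin{proposition}\label{prop:cube}
Let the responses be linear. If $F$ contains an $(m,\gamma)$-cube, then every
single-arm algorithm has expected regret at least $m\gamma/4$ for some $\nu\in F$. If
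$K$ is even, $b_t=3K/8$, and every $F_k$ contains all the vectors $f^\omega$ and
$\frac34\one-f^\omega$, then every algorithm that respects the budget has expected
regret at least $Km\gamma/8$ on some instance satisfying \eqref{eq:laden}.
\end{proposition}

\begin{proof}
For $\nu_t\in[\frac14,\frac12]$ the expected regret of a round is at least
$|M_t-\nu_t|$, and the failure probability is $4$-Lipschitz in $\nu_t$. Let $\omega$
and $\omega'$ differ only in bit $j$. The two runs can be coupled so that they
coincide with probability at least $1-4\gamma\ge\frac12$. When they coincide, the
triangle inequality shows that $|M_t-f^\omega_t|+|M_t-f^{\omega'}_t|$ sums to at least
$\gamma$ over the support of $g^j$. So for uniform $\omega$, each of the $m$ supports
contributes at least $\gamma/4$ to the expected regret.

For $K$ arms, form $K/2$ pairs. Give each pair the cut-offs $f^\omega$ and
$\frac34\one-f^\omega$, with its own uniform $\omega$. The cut-offs sum to $b_t$, so
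the expected number of failures in round $t$ is at least
$2\sum_k(\nu_{k,t}-M_{k,t})_+\ge\sum_k|M_{k,t}-\nu_{k,t}|$. Changing a bit affects two
arms, and the coupled runs coincide with probability at least $1-8\gamma\ge\frac12$.
Each of the $Km/2$ bits thus contributes at least $\gamma/4$.
\end{proof}

\paragraph{Part (a).} A projection of $F_P$ to $j+1$ coordinates consists of sequences
of total variation at most $P$. Passing to the first value and the $j$ increments
shows that its volume is at most $\frac12(2P)^j/j!$. By \eqref{eq:steiner} and
$\binom n{j+1}\le n^{j+1}/j!$, for every $L>0$,
\[
W(LF_P)\le1+\frac{Ln}2\sum_{j\ge0}\frac{(2LnP)^j}{(j!)^2}
\le1+\frac{Ln}2\,e^{\sqrt{8LnP}} .
\]
This gives the upper bound, and also the bound quoted in Sec.~\ref{sec:multi}. The
set $F_P$ is symmetric about $\frac14\one$ and $W(F_P)\ge1+n/2$, so
$R^*(F_P)\ge\frac1{32}\log(1+n/2)$. This suffices if $nP<1$. Otherwise take
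$m=\lfloor\sqrt{nP}\rfloor$ consecutive blocks of length
$\tau=\lfloor n/m\rfloor\ge n/(2m)$, starting at round $1$, and let $g^j$ equal
$1/(16\tau)$ on block $j$. Each $f^\omega$ has variation at most
$m/(16\tau)\le m^2/(8n)\le P$. So Prop.~\ref{prop:cube} applies with $\gamma=1/16$,
both for one arm and for $K$ arms.

\paragraph{Part (b).} We have $\vol(F_S)=0$ for $|S|>d$, and $\vol(F_S)\le1$ for all
$S$. Hence $W(F)\le\sum_{j\le d}\binom nj\le(en/d)^d$. For tightness, split the rounds
into $d$ blocks of length at least $\lfloor n/d\rfloor$, and let $F$ consist of the
vectors in $[0,1/2]^n$ that are constant on each block. This set is symmetric and
$W(F)\ge(1+\lfloor n/d\rfloor/2)^d$.

\paragraph{Part (c).} A H\"older ball of order $s$ on $[0,1]^d$ can be covered by
$\exp(O(\varepsilon^{-d/s}))$ balls of radius $\varepsilon$ in the supremum norm
\citep{KT}. So $F+[0,1]^n$ is covered by as many cubes of side $1+2\varepsilon$, and
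$\log W(F)\le O(\varepsilon^{-d/s})+2n\varepsilon$. Take $\varepsilon=n^{-s/(d+s)}$.
For the lower bound, divide $[0,1]^d$ into $m=\Theta(n^{d/(d+s)})$ equal cells. In
each cell place a rescaled copy of a fixed smooth nonnegative bump, of height
$cm^{-s/d}$ for a small $c=c(d,s)>0$. Every sum of these bumps lies in the H\"older
ball. On a regular grid of $n$ points, with $n$ large, each bump has $\ell_1$ norm
$\Theta((n/m)m^{-s/d})=\Theta(1)$. Scaling the bumps down to a common norm gives an
$(m,\gamma)$-cube with $\gamma=\Theta(1)$, and Prop.~\ref{prop:cube} applies. \qed

\section{Examples for Remark~\ref{rem:hyp}}\label{app:remark}

\paragraph{Convexity.} Let $n=m^2$, and split the rounds into $m$ consecutive blocks
of length $m$. Let $F=\{f^1,\dots,f^m\}$, where $f^j$ is $0$ on block $j$ and $\frac12$
elsewhere. Then $W(F)\le m$. Let the arm fail whenever $M_t<\nu_t$, so that no round
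has negative regret. Run a deterministic learner on $\frac12\one$, and call a block
probed if some allocation in it is below $\frac12$. Suppose that $q$ blocks are
probed. On the instance $f^j$, every probed block before $j$ costs at least $\frac12$,
and block $j$ costs at least $m/2$ if it is not probed. For uniform $j$ the expected
regret is at least $(m-q)/2+q(q-1)/(4m)=\Omega(m)$. Averaging over the seed extends
this to randomized learners.

\paragraph{Symmetry.} Let $F=\{\frac12\one-g:\ g\ge0,\ \sum_tg_t\le\frac12\}$. Always
allocating $\frac12$ gives regret at most $\frac12$. However,
$W(F)\ge\binom nj2^{-j}/j!\ge(n/(2j^2))^j$, which is at least $2^j$ for
$j=\lfloor\sqrt n/2\rfloor$.

\paragraph{The response.} Let $F$ be the $\ell_1$ ball of radius $\frac18$ about
$\frac38\one$. Under the linear response, always allocating $\frac38$ gives expected
regret at most $3\sum_t|\nu_t-\frac38|\le\frac38$. However,
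$W(F)\ge\binom nj4^{-j}/j!\ge2^j$ for $j=\lfloor\sqrt{n/8}\rfloor$.

\end{document}
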